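# Certifying Unit-Vector Extremum Seeking Gains on Non-Quadratic Maps Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gains for unit-vector extremum seeking can be designed from linear matrix inequalities (LMIs) when the unknown Hessian lies in a known polytope. These conditions are only sufficient. We prove that no terminating test can be exact once the map is allowed to be non-quadratic. In every dimension $n\ge 816$, for a fixed nested family of boxes of positive diagonal Hessians, no algorithm can distinguish two kinds of rational gains. Those of the first kind give finite-time convergence of the average system for all maps in every box, however large. Those of the second kind give a periodic orbit for some $C^2$ map in a prescribed box, however small. This holds even among gains that work for every quadratic map in every box. It follows that Lur'e's absolute stability problem, with 573 time-invariant scalar nonlinearities, is undecidable under either sector or slope restrictions. The result carries over to the dithered loop with a moving-average demodulator, and the worst-case reaching time has no computable bound.

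## I. Introduction

Extremum seeking drives the input of an unknown map to its optimizer using only measurements of the output [1]–[3]. Silva, Coutinho, Oliveira and Krstić [4] combined it with a unit-vector control law. They placed the Hessian of a quadratic map in a known polytope and, building on [5], obtained LMIs that return a non-diagonal gain $K$ and a bound on the reaching time of the average system. Related designs appear in [6], [7].

A quadratic map is only a local model. A Hessian polytope also describes a global class, namely all maps whose Hessian stays in the polytope, and the common Lyapunov matrix of [4] certifies this whole class. One would like to know which gains work on it, and how much is lost by using an LMI. For quadratic maps the answer is that $HK$ must be Hurwitz for every $H$ in the polytope. Such tests are NP-hard for general matrix polytopes [8], but they are decidable [9]. With two inputs, the same condition gives global convergence on non-quadratic maps, by the planar Markus–Yamabe theorem [10].

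For diagonal Hessians, the question is a case of the absolute stability problem of Lur'e and Postnikov [11]: is a linear plant stable in feedback with every static nonlinearity from a given class? The Popov and Zames–Falb criteria [12], [13] are sufficient. Kalman's conjecture that it is enough to test linear feedbacks [14] is false [15], [16].

The impossibility results known to us treat different questions. Some allow the uncertainty to vary arbitrarily in time [17]–[19]. Others concern one prescribed nonlinear system, such as a saturated linear system [20] or a polynomial vector field [21], [22], whose nonlinearity can be used to carry out a computation. In Lur'e's problem the nonlinearity is time-invariant and is not part of the data. Only the linear part can be chosen.

This paper shows that the problem is nevertheless undecidable in a fixed dimension, and that the largest tolerable uncertainty cannot even be approximated. The idea is to choose $K$ so that the cost never increases, and stays constant only along motions that satisfy a list of functional equations. These equations force the unknown nonlinearities to reproduce Chebyshev polynomials, and then to list all products of given matrices along a single periodic orbit. The matrix encoding of words is due to Paterson [23], and we use a squared form of it as in [24]. Self-similar functions built from matrix products are familiar from [25].

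Section II formulates the problem. Section III proves the main theorem and extends it to the dithered loop and to the reaching time. Section IV gives two examples, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced norm. For symmetric $X$, $X\le0$ means negative semidefinite. The $j$-th harmonic of an even $2\pi$-periodic function is its coefficient of $\cos j\tau$.

## II. Problem Formulation

Let $\mathcal H=\mathrm{co}\{H_1,\dots,H_N\}$ be a polytope of symmetric matrices with eigenvalues in $[\underline\lambda,\overline\lambda]$, where $\underline\lambda>0$. Define

$$\mathcal Q(\mathcal H)=\{Q\in C^2(\mathbb R^n):\ \nabla^2Q(\theta)\in\mathcal H\ \text{ for all }\theta\}.$$

Each $Q\in\mathcal Q(\mathcal H)$ has a unique minimizer $\theta^*$. We consider the loop

$$\theta=\hat\theta+S(t),\qquad \hat G(t)=\frac1T\int_{t-T}^tM(t')\,Q(\theta(t'))\,dt',\qquad \dot{\hat\theta}=K\phi(\hat G).\tag{1}$$

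Here $\phi(u)=u/\|u\|$, and $\phi(0)$ may be any vector in the unit ball. The perturbation signals are $S_i(t)=a\sin\omega_it$ and $M_i(t)=(2/a)\sin\omega_it$, where the $\omega_i$ are distinct positive integer multiples of $\omega=2\pi/T$. We set $\hat\theta(t)=\hat\theta(0)$ for $t\le0$.

Apart from the moving average, a filter also used in [26], this is the scheme of [4] with equal amplitudes. The filter is included because normalizing the unfiltered product $M(t)Q(\theta(t))$ would keep only the sign of the output.

### A. Average System

The average model of (1), justified in Theorem 2, is

$$\dot\theta=K\frac{\nabla Q(\theta)}{\|\nabla Q(\theta)\|}.\tag{2}$$

Let $T_r(K)\in(0,\infty]$ be the least constant such that, for every $Q\in\mathcal Q(\mathcal H)$, every solution of (2) reaches $\theta^*$ within time $T_r(K)\|\theta(0)-\theta^*\|$. We call $K$ **admissible for** $\mathcal H$ if $T_r(K)<\infty$. The problem is to decide whether a given rational gain is admissible.

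### B. Time-Scale Change

The substitution $dt=\|\nabla Q\|\,d\tau$ turns (2) into

$$\frac{d\theta}{d\tau}=K\nabla Q(\theta),\tag{3}$$

and the reaching time of (2) equals $\int_0^\infty\|\nabla Q(\theta(\tau))\|\,d\tau$. Let $b(\tau)$ be the supremum of $\|\theta(\tau)-\theta^*\|$ over all $Q\in\mathcal Q(\mathcal H)$ and all solutions of (3) with $\|\theta(0)-\theta^*\|=1$.

**Lemma 1.** *The gain $K$ is admissible if and only if $b(\tau)<1$ for some $\tau>0$. In that case, with $T_r=T_r(K)$,*

$$b(\tau)\le\frac{(1+\|K\|T_r)\,T_r}{\underline\lambda\,\tau}\qquad\text{for all }\tau>0.\tag{4}$$

*Proof.* Take $\theta^*=0$. The class is invariant under $Q\mapsto r^{-2}Q(r\,\cdot)$, so $b$ is submultiplicative. Also $b(\tau)\le e^{\overline\lambda\|K\|\tau}$. One value below 1 therefore gives exponential decay, and $T_r\le\overline\lambda\int_0^\infty b<\infty$.

Conversely, let $T_r<\infty$ and $\|\theta(0)\|=1$. Since $\int_0^\infty\|\theta\|\le T_r/\underline\lambda$, some $\tau'\le\tau$ has $\|\theta(\tau')\|\le T_r/(\underline\lambda\tau)$. The rest of the path has length at most $\|K\|T_r\|\theta(\tau')\|$, which gives (4). ∎

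Along (3), the gradient $G=\nabla Q$ obeys $dG/d\tau=\nabla^2Q\,KG$. Hence a common Lyapunov matrix for the $H_iK$, as sought in [4], [5], implies admissibility.

### C. Diagonal Hessians

For a fixed $n_0<n$ and for $\kappa\ge1$, define the box

$$\mathcal H_\kappa=\{\mathrm{diag}(h_1,\dots,h_n):\ h_i=1\text{ for }i\le n_0,\ \ \kappa^{-1}\le h_i\le\kappa\text{ for }i>n_0\}.$$

The **margin** of $K$ is the supremum of those $\kappa$ for which $K$ is admissible for $\mathcal H_\kappa$.

Let $\mathcal G$ be the set of continuous maps $G(\theta)=(g_1(\theta_1),\dots,g_n(\theta_n))$ with $g_i(u)=u$ for $i\le n_0$, and with $\kappa^{-1}u^2\le ug_i(u)\le\kappa u^2$ for all $i$ and some $\kappa$. If $Q\in\mathcal Q(\mathcal H_\kappa)$ and $\theta^*$ is moved to the origin, then $\nabla Q\in\mathcal G$. Thus (3) is a special case of the Lur'e system

$$\frac{d\theta}{d\tau}=KG(\theta),\qquad G\in\mathcal G.\tag{5}$$

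## III. Main Results

We state the main theorem in Section III-A and prove it in Sections III-B and III-C. We then treat the loop (1) and the reaching time.

### A. Undecidability of the Gain Condition

An instance of *Post's correspondence problem* consists here of seven pairs of words over the alphabet $\{1,2\}$. A solution is a nonempty sequence of indices along which the concatenation of the first words equals the concatenation of the second words. No algorithm decides whether an instance has a solution [27].

**Theorem 1.** *Let $n\ge816$, $n_0=243$ and $\kappa_0>1$. There is an algorithm that maps each instance to a gain $K\in\mathbb Q^{n\times n}$ with $K+K^\top\le0$ and the following properties.*

1. *The matrix $HK$ is Hurwitz for every $\kappa\ge1$ and every $H\in\mathcal H_\kappa$.*
2. *If the instance has a solution, then $K$ is admissible for every $\mathcal H_\kappa$. Moreover, the origin of (5) is globally asymptotically stable for every $G\in\mathcal G$.*
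3. *If the instance has no solution, then (2) and (3) have a nonconstant periodic solution for some $Q\in\mathcal Q(\mathcal H_{\kappa_0})$.*

**Corollary 1.** *Let $n$, $n_0$ and $\kappa_0$ be as above.*

*(a) Admissibility for $\mathcal H_{\kappa_0}$ is undecidable. No algorithm distinguishes rational gains with infinite margin from those with margin at most $\kappa_0$.*

*(b) Any test that always terminates, and accepts only gains admissible for $\mathcal H_{\kappa_0}$, rejects infinitely many gains with infinite margin.*

*(c) Consider $\dot\theta=A\theta+B\varphi(C\theta)$ with rational matrices, 816 states, and 573 scalar time-invariant nonlinearities acting componentwise. It is undecidable whether the origin is globally asymptotically stable for all continuous $\varphi_i$ in the sector $[0,1]$. The same holds for $C^1$ nonlinearities with $\varphi_i(0)=0$ and slopes in $[0,1]$. Both statements remain true if every linear feedback in the class is known to be stabilizing.*

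*Proof.* An algorithm as in (a) would decide Post's problem. So would a test as in (b) that rejected only finitely many gains with infinite margin, once those gains were stored in a table. For (c), take $n=816$ and $\kappa_0=2$, and substitute $g_i(u)=\frac12u+\frac32\varphi_i(u)$ in (5) for $i>243$. ∎

Feasibility of a rational LMI is decidable [9]. Part (b) therefore applies to every sufficient LMI condition whose size and rational coefficients can be computed from the data.

### B. From Functional Dependencies to Gains

In this subsection and the next, a dot denotes $d/d\tau$. For $G\in\mathcal G$, put $E(\theta)=\sum_i\int_0^{\theta_i}g_i$. Then

$$\frac{\|\theta\|^2}{2\kappa}\le E(\theta)\le\frac{\kappa\|\theta\|^2}2,\qquad \dot E=G^\top KG.$$

A **lossless motion** of $K$ is a solution of (5) on $[0,\infty)$, for some $G\in\mathcal G$, along which $E$ is a positive constant.

**Lemma 2.** *Let $K+K^\top\le0$. If $K$ has no lossless motion, then the conclusions of item 2 of Theorem 1 hold. If $K$ has no lossless motion with linear $G$, then item 1 holds.*

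*Proof.* This is LaSalle's argument. Since $E$ is nonincreasing, the origin is stable and all solutions are bounded. If $E$ tends to a positive limit along a solution, a sequence of time translates converges to a lossless motion by the Arzelà–Ascoli theorem. This proves global asymptotic stability. Applied to $G(\theta)=H\theta$, it also proves item 1, since $KH$ and $HK$ are similar.

Suppose that $K$ is not admissible for $\mathcal H_\kappa$. By Lemma 1, for each integer $k$ there is a map, with minimizer 0, and a solution with $\|\theta(0)\|=1$ and $\|\theta(k^2)\|\ge\frac12$. On $[0,k^2]$ its energy $E$ lies in $[1/(8\kappa),\kappa/2]$. On some subinterval of length $k$, the energy therefore drops by at most $\kappa/(2k)$.

Shift this subinterval to $[0,k]$. The gradients are $\kappa$-Lipschitz and vanish at 0. Along a subsequence, both gradients and solutions converge locally uniformly, and the limit is a lossless motion. ∎

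We next show how to prescribe the lossless motions. For scalar signals, write $u\prec y$ if $u(\tau)=\chi(y(\tau))$ for all $\tau$, for some continuous function $\chi$. We call this a **dependency**. For a vector $u$ it is understood componentwise.

A **specification** on signals $s=(s_1,\dots,s_m)$ is a system

$$\ddot s_j+j^2s_j=0\quad(1\le j\le m_0),\qquad (Us)_j\prec(Ys)_j\quad(1\le j\le d),\tag{6}$$

where $1\le m_0\le m$ and $U,Y\in\mathbb Q^{d\times m}$. We require the dependencies to include $s_j\prec s_1$ for $j=2,\dots,m$.

A **model** is a $C^2$ solution of (6) with $s_1=\cos\tau$. Every signal of a model is a continuous function of $x=\cos\tau\in[-1,1]$, and we also regard it as such. A model is **$B$-regular** if these functions of $x$ have $C^3$ norm at most $B$, and each dependency holds with some $\chi\in C^1$ satisfying $|\chi'|\le B$.

Fix a specification and a rational $\delta\in(0,1]$. Define the invertible matrix $D$ by

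$$(Dz)_1=\delta z_1,\qquad (Dz)_j=z_j-z_1\quad(2\le j\le m).$$

Let $n=5m+d$ and $n_0=3m$. For the rest of this subsection, subscripts on $\theta$ and $G$ denote six blocks, five of size $m$ followed by one of size $d$. In particular, $G_k=\theta_k$ for $k=1,2,3$. Define the linear map $J$ by

$$F=\tfrac35G_1+\tfrac45G_4+\tfrac35(YD)^\top G_6,\qquad JG=\big(\tfrac35G_2,\ -F,\ -G_5,\ \tfrac45G_2,\ G_3,\ \tfrac35YDG_2\big).\tag{7}$$

Substitution gives $G^\top JG=0$, so $J$ is skew-symmetric. Let $R$ be a rational matrix such that $RG=0$ is the system

$$G_5=G_1,\qquad G_6=(Y+\delta U)DG_1,\qquad \tfrac35(DF)_j=j^2(DG_1)_j\quad(j\le m_0).\tag{8}$$

Finally, set

$$K=J-R^\top R.\tag{9}$$

Then $K+K^\top\le0$ and $\dot E=-\|RG\|^2$.

**Lemma 3.** *(a) Every lossless motion of the gain (9) yields a model. If $G$ is linear, all dependencies of this model hold with affine functions $\chi$.*

*(b) Suppose that a $B$-regular model exists and that the entries of $U$ and $Y$ are bounded by $B$. If $\delta$ is below a positive threshold depending only on $\kappa_0,B,m,d$, then (3) has a nonconstant periodic solution for some $Q\in\mathcal Q(\mathcal H_{\kappa_0})$.*

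*Proof.* (a) Along a lossless motion, (8) holds and $\dot\theta=JG$. Put $s=D\theta_1$. Since $\dot\theta_1=\frac35\theta_2$ and $\dot\theta_2=-F$, the signal $s$ is $C^2$. The last equations in (8) give $\ddot s_j+j^2s_j=0$ for $j\le m_0$.

Also $\dot\theta_6=Y\dot s$, so $\theta_6-Ys$ is constant. Each component of $G_6$ is therefore a continuous function of the corresponding component of $Ys$. Since $\delta Us=G_6-Ys$, all dependencies hold, and they are affine if $G$ is linear.

If $s_1\not\equiv0$, then $s_1$ is a sinusoid and every signal is a function of it. Periodic extension, a time shift and division by the amplitude give a model.

If $s_1\equiv0$, then $s$ and $\theta_1$ are constant, so $G_2=F=0$. Since $\dot\theta_3=-G_5=-\theta_1$ and the motion is bounded, $G_1=G_5=0$. Hence $\theta_5=0$ and $G_3=\dot\theta_5=0$. Finally, (8) gives $G_6=0$, and $F=0$ gives $G_4=0$. Thus $\theta=0$, contrary to $E>0$.

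(b) Subtract from each signal of the model its mean over a period. This preserves (6). Let

$$z=\delta D^{-1}s=(x,\ x+\delta s_2,\ \dots,\ x+\delta s_m),$$

and let $\zeta$ be an even periodic solution of $\ddot\zeta=-z$. Define

$$\theta=\big(z,\ \tfrac53\dot z,\ \dot\zeta,\ \tfrac43z,\ \zeta,\ \delta Ys\big).$$

Set $G_k=\theta_k$ for $k\le3$, and

$$G_5=z,\qquad G_6=\delta(Y+\delta U)s,\qquad G_4=-\tfrac{25}{12}\ddot z-\tfrac34z-\tfrac34(YD)^\top G_6.$$

Then $F=-\frac53\ddot z$, and substitution verifies (8) and $\dot\theta=JG$. Hence $\dot\theta=KG$.

It remains to show that each component of $G_4,G_5,G_6$ is a $C^1$ function of the corresponding component of $\theta$, with slope $1+O(\delta)$. All implied constants below depend only on $B,m,d$.

For $G_6$, the function is $u\mapsto u+\delta^2\chi(u/\delta)$, which has slope $1+\delta\chi'$.

For $G_4$, note that $\ddot s=(1-x^2)s''(x)-xs'(x)$. Thus every component of $G_4$ and of $\theta_4$ equals $\frac43x+O(\delta)$ in $C^1[-1,1]$.

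For $G_5$, we have $dz_j/dx=1+O(\delta)$ and $d\zeta_1/dx=1$. For $j\ge2$,

$$\frac{d\zeta_j}{dx}=1+\frac{\delta}{\sin\tau}\int_0^\tau s_j\,d\tau',\qquad 0<\tau<\pi.$$

The integral vanishes at $\tau=0$ and at $\tau=\pi$. The right side therefore extends continuously to $[0,\pi]$ and equals $1+O(\delta)$.

For small $\delta$, all slopes lie in $[\kappa_0^{-1},\kappa_0]$. Extend each scalar function affinely outside its interval, and let $Q$ be the sum of their antiderivatives. Then $Q\in\mathcal Q(\mathcal H_{\kappa_0})$, and $\theta$ is a nonconstant periodic solution of (3). ∎

### C. From Words to Functional Dependencies

A dependency says nothing about the shape of $\chi$. We first show that two dependencies can nevertheless force exact polynomial signals.

Let $m_0=9$, and write $e_1,\dots,e_9$ for the first nine signals. Set

$$q=2e_2+e_3,\qquad h_2=4e_1+4e_4+4e_5+e_6,$$

$$h_3=12e_1-18e_2+6e_4+8e_6+12e_7+6e_8+e_9,$$

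and impose

$$h_2\prec q,\qquad h_3\prec q.\tag{10}$$

**Lemma 4.** *The signals $e_j=\cos j\tau$ satisfy (10), with $h_2=2q^2-5$ and $h_3=4q^3-27q$. Conversely, every model satisfying (10) has $e_2=\pm\cos2\tau$ and $e_3=\cos3\tau$. In no model is $h_2$ an affine function of $q$.*

*Proof.* Write $C_j=\cos j\tau$. For $q=\alpha C_2+\beta C_3$,

$$2q^2=\alpha^2+\beta^2+2\alpha\beta(C_1+C_5)+\alpha^2C_4+\beta^2C_6,$$

$$\begin{aligned}4q^3={}&3\alpha^2\beta(C_1+C_7)+3\alpha\beta^2(C_4+C_8)+\alpha^3C_6+\beta^3C_9\\&+(3\alpha^3+6\alpha\beta^2)C_2+(3\beta^3+6\alpha^2\beta)C_3.\end{aligned}$$

Taking $(\alpha,\beta)=(2,1)$ proves the first claim.

In a model all signals are even in $\tau$, so $e_j=\lambda_jC_j$ with $\lambda_1=1$. Thus $\alpha=2\lambda_2$ and $\beta=\lambda_3$. The first harmonic of $h_2$ is 4 and that of $q$ is 0, which proves the last claim. Also $\alpha\beta\ne0$. Otherwise $q$, and hence $h_2$, would have period $\pi$ or $2\pi/3$.

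So $q$ is a cubic in $x$. It is not monotone on $[-1,1]$, because its first harmonic vanishes. We claim that every polynomial $h(x)$ with $h\prec q$ is a polynomial in $q$.

Write $h=r_0(q)+xr_1(q)+x^2r_2(q)$ with polynomials $r_k$. Infinitely many values $u$ have two distinct preimages $x_1,x_2\in[-1,1]$ under $q$. For these, $r_1(u)+(x_1+x_2)r_2(u)=0$. The three roots of $q=u$ have a sum $\Sigma$ that does not depend on $u$. Therefore the polynomial

$$r_1(q(x))+(\Sigma-x)\,r_2(q(x))$$

vanishes at infinitely many third roots, and so vanishes identically. Its two terms, if nonzero, have different degrees modulo 3. Hence $r_1=r_2=0$, as claimed.

It follows that $h_2$ is at most quadratic in $q$. Comparing its first and fourth harmonics gives $\lambda_4=\alpha/(2\beta)$.

Likewise, $h_3$ is at most cubic in $q$. Its fifth harmonic vanishes, so $h_3=4k_3q^3+k_1q+k_0$. Its first and fourth harmonics give $k_3=4/(\alpha^2\beta)$ and $\lambda_4=2\beta/\alpha$. Thus $\alpha^2=4\beta^2$ and $k_3=\beta^{-3}$.

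The third harmonic of $h_3$ now gives $k_1=-27/\beta$. Its second harmonic is then $18\alpha/\beta-27\alpha/\beta=-9\alpha/\beta$. By definition this harmonic is $-18\lambda_2=-9\alpha$. Hence $\beta=1$ and $\alpha=\pm2$. ∎

The substitution $s(\tau)\mapsto-s(\tau+\pi)$ maps models to models and changes the sign of $e_2$. We may therefore assume that $e_2=2x^2-1$ and $e_3=4x^3-3x$.

Up to an additive constant, every rational polynomial of degree at most three in $x$ is then a rational combination of $e_1,e_2,e_3$. When such a polynomial appears in a dependency below, it stands for this combination.

Next we force signals to be constant on an interval. Let

$$I_-=[-1,-0.9],\qquad I_+=[0.9,1],\qquad p_1(x)=(x+1)(x+0.9),\qquad p_2(x)=(3-x)p_1(x).$$

We say that $u$ **rests on** $I_-$ if $u\prec p_1(x)$ and $u\prec p_2(x)$. It **rests on** $I_+$ if $u\prec p_1(-x)$ and $u\prec p_2(-x)$.

**Lemma 5.** *A continuous function of $x$ that rests on $I_\pm$ is constant there. Conversely, a $C^1$ function $u$ that is constant on $I_\pm$ rests there, with $C^1$ functions $\chi$ whose slopes are at most an absolute constant times $\max|u'|$.*

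*Proof.* By symmetry, consider $I_-$. Let $x_0\in I_-$ differ from the midpoint. Since $u\prec p_1$, the closed set $\{x\in I_-:u(x)=u(x_0)\}$ is symmetric about the midpoint. Let $x_1<x_2$ be its extreme points.

If $x_1>-1$, then $p_1(x_1)=p_1(x_2)<0$, and so

$$p_2(x_1)<p_2(x_2)<0=p_2(-1).$$

Some $x_3\in(-1,x_1)$ then has $p_2(x_3)=p_2(x_2)$, which gives $u(x_3)=u(x_0)$. This contradicts the choice of $x_1$. Hence $u(x_0)=u(-1)$, and continuity covers the midpoint.

For the converse, each $p_k$ is nonpositive on $I_-$, vanishes at $-0.9$, and has positive derivative on $[-0.9,1]$. Take $\chi=u\circ p_k^{-1}$ for positive arguments and $\chi=u(-1)$ otherwise. This function is $C^1$ because $u'(-0.9)=0$. ∎

**Eight maps of an interval.** For $i=0,\dots,7$, let

$$\xi_i=0.99-0.01\,i,\qquad q_i(x)=(x+1)^2(x-\xi_i).$$

Then $q_i'(x)=(x+1)(3x+1-2\xi_i)$. This derivative is negative on $(-1,-0.9]$ and exceeds 3 on $I_+$. Moreover, $q_i(I_-)\subset[-0.02,0]$ and $q_i(\xi_i)=0$. The equation

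$$q_i(\psi_i(x))=q_i(-x)\tag{11}$$

therefore defines a smooth map $\psi_i:I_+\to[\xi_i-0.007,\ \xi_i]$, with $\psi_i'>0$ on $[0.9,1)$.

Put $I_0=[0.981,0.991]$ and $I_*=[0.91,0.991]$. The intervals $I_0,\psi_1(I_+),\dots,\psi_7(I_+)$ are disjoint subsets of $I_*$. The interval $\psi_0(I_+)$ lies in the interior of $I_0$.

Let $\mathcal X$ be the Banach space of $C^2$ functions $\mathbb R\to\mathbb R^8$ that vanish outside $I_*$. Given $8\times8$ matrices $A_1,\dots,A_7$, define

$$\mathcal T\varphi=\sum_{i=1}^7A_i\,(\varphi\circ\psi_i^{-1})\,(\psi_i^{-1})',$$

where the $i$-th term is extended by zero outside $\psi_i(I_*)$. Each $\psi_i$ is a diffeomorphism near $I_*$. Hence there is an absolute rational constant $\rho\in(0,1]$ such that $\|\mathcal T\|\le\frac12$ on $\mathcal X$ whenever all $\|A_i\|\le\rho$.

**The matrices.** Fix an instance of Post's problem. For an index sequence $\sigma=(i_1,\dots,i_l)$, let $X_1,X_2$ be the two concatenations, read as decimal integers. The empty word has value 0, and distinct words have distinct values. Let $\iota=1$ if $l=0$, and $\iota=0$ otherwise. Appending an index $i$ acts on

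$$(X_1^2,\ X_1X_2,\ X_2^2,\ X_1,\ X_2,\ 1,\ \iota,\ 2^{-l})^\top\tag{12}$$

by a computable rational matrix, which is block diagonal with blocks of sizes 7 and 1. Let $A_i$ be a positive rational multiple of this matrix with $\|A_i\|\le\rho$. Put

$$v=(0,0,0,0,0,1,1,1)^\top,\qquad c=(1,-2,1,0,0,0,1,0)^\top,\qquad v_\sigma=A_{i_l}\cdots A_{i_1}v.$$

Then $v_\sigma$ is a positive multiple of (12), so

$$(v_\sigma)_8>0,\qquad c^\top v_\sigma=2^l\big((X_1-X_2)^2+\iota\big)(v_\sigma)_8.\tag{13}$$

**The specification.** The signals are $e_1,\dots,e_9$ and nine vectors $f,w_0,\dots,w_7\in\mathbb R^8$, so $m=81$. The dependencies are as follows.

| Label | Dependency | Scalar count |
|---|---|---|
| S1 | $s_j\prec e_1$ for $j\ge2$, and (10) | 82 |
| S2 | $f\prec e_2$ | 8 |
| S3 | $w_i\prec q_i(x)$ for $0\le i\le7$ | 64 |
| S4 | $w_i-f$ rests on $I_+$ for $0\le i\le7$ | 128 |
| S5 | $w_0-vq_0(x)$ and $w_i-A_if$, $1\le i\le7$, rest on $I_-$ | 128 |
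| S6 | $f_8\prec c^\top f$ | 1 |

Thus $d=411$, $5m+d=816$ and $3m=243$.

**Lemma 6.** *If the instance has a solution, this specification has no model. Otherwise it has a $B$-regular model, where $B$ does not depend on the instance.*

*Proof.* Suppose first that a model exists, normalized as after Lemma 4. By S2, $f$ is even in $x$. By S3 and (11), $w_i(\psi_i(x))=w_i(-x)$ on $I_+$. Lemma 5, S4 and S5 then show that

$$f(\psi_0(x))-vq_0(-x)\quad\text{and}\quad f(\psi_i(x))-A_if(x),\ \ 1\le i\le7,\quad\text{are constant on }I_+.\tag{14}$$

The first relation gives two points of $I_+$ between which the increment of $f$ is a nonzero multiple of $v$. Applying the other relations repeatedly gives the same conclusion for every $v_\sigma$.

If $\sigma$ solves the instance, then by (13) the function $c^\top f$ takes equal values at the two corresponding points, while $f_8$ does not. This contradicts S6.

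Now suppose that the instance has no solution. Fix two smooth functions, independently of the instance:

- $\eta$ is positive in the interior of $I_0$, zero elsewhere, and equal to $q_0'$ on $\psi_0(I_+)$;
- $\vartheta$ takes values in $[0,1]$, is supported in the interior of $I_0$, and equals 1 on $\psi_0(I_+)$.

Define

$$\varphi_0=\eta\,(0,0,0,0,0,1,1,\vartheta)^\top,\qquad\varphi=\sum_{l\ge0}\mathcal T^l\varphi_0,\qquad\Phi(x)=\int_0^x\varphi.$$

The series converges in $\mathcal X$, with $\|\varphi\|\le2\|\varphi_0\|$ and $\varphi=\varphi_0+\mathcal T\varphi$. Let $\chi_i=\Phi\circ(q_i|_{I_+})^{-1}$, extended by constants. It is $C^3$ because $\Phi$ is constant near both ends of $I_+$. Take

$$e_j=\cos j\tau,\qquad f(x)=\Phi(|x|),\qquad w_i(x)=\chi_i(q_i(x)).$$

These signals have $C^3$ norms bounded independently of the instance, and S1 and S3 hold. S2 holds with a $C^1$ function because $|x|=\sqrt{(1+e_2)/2}$ and $\Phi$ vanishes near 0. Since $w_i=f$ on $I_+$, S4 follows from Lemma 5.

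On $\psi_0(I_+)$ we have $\varphi=vq_0'$. For $i\ge1$, the fixed-point equation gives $(\varphi\circ\psi_i)\psi_i'=A_i\varphi$ on $I_+$. Integration and (11) yield (14). Since $w_i(-x)=f(\psi_i(x))$ on $I_+$, S5 follows from Lemma 5. All functions $\chi$ used so far have slopes bounded independently of the instance.

It remains to verify S6. Write $\psi_\sigma=\psi_{i_l}\circ\cdots\circ\psi_{i_1}$, with the identity for the empty sequence. The intervals $\psi_\sigma(I_0)$ are pairwise disjoint, and $\varphi$ vanishes outside their interiors. In the interior of $\psi_\sigma(I_0)$, the block structure of the $A_i$ and (13) give

$$c^\top\varphi>0,\qquad\varphi_8=r\,c^\top\varphi,\qquad r=\frac{(v_\sigma)_8}{c^\top v_\sigma}\,\vartheta\circ\psi_\sigma^{-1}\in[0,2^{-l}].$$

Set $r=0$ elsewhere. The sequences of length $l$ contribute to $r$ a continuous function bounded by $2^{-l}$, so $r$ is continuous.

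The function $c^\top\Phi$ is nondecreasing on $[0,1]$, and $r=0$ on every nondegenerate interval where $c^\top\Phi$ is constant. Hence $r=\tilde r\circ(c^\top\Phi)$, where $\tilde r$ is continuous by compactness and takes values in $[0,1]$. With $\chi(u)=\int_0^u\tilde r$, we obtain $f_8=\chi(c^\top f)$, which is S6. ∎

*Proof of Theorem 1.* The entries of $U$ and $Y$ in S1–S6 are bounded independently of the instance, and so is $B$. We can therefore fix one rational $\delta$, depending only on $\kappa_0$, for which Lemma 3(b) applies. The algorithm outputs the gain (9), which has size 816.

By the last claim of Lemma 4 and by Lemma 3(a), there is no lossless motion with linear $G$. Lemma 2 gives item 1.

If the instance has a solution, Lemmas 6 and 3(a) exclude all lossless motions, and Lemma 2 gives item 2.

Otherwise, Lemmas 6 and 3(b) give a nonconstant periodic solution of (3). It avoids $\theta^*$ by uniqueness of solutions, so the time-scale change makes it a periodic solution of (2). This is item 3.

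For $n>816$, use $\mathrm{diag}(K,-I)$. The added coordinates vanish along every lossless motion, and the periodic solution extends by zeros. ∎

### D. Stability Analysis of the Dithered Loop

Admissibility is exactly the condition under which the loop (1) has a uniform convergence guarantee.

**Theorem 2.** *Let $\mathcal H$ be any polytope of positive definite matrices. A gain $K$ is admissible for $\mathcal H$ if and only if there is a constant $C\ge1$ with the following property. For all $Q\in\mathcal Q(\mathcal H)$, $a>0$ and $\omega\ge C/a$, every solution of (1) satisfies*

$$\|\theta(t)-\theta^*\|\le Ca\qquad\text{for }t\ge C\|\hat\theta(0)-\theta^*\|\tag{15}$$

*on its interval of definition. For the box $\mathcal H_{\kappa_0}$ of Theorem 1, this property of a rational gain is therefore undecidable.*

*Proof.* Take $\theta^*=0$ and $a\omega\ge1$. The constants $c_1,c_2$ below depend only on $n$, $K$ and $\mathcal H$.

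Over any window of length $T$, the mean of $M$ is zero and the mean of $MS^\top$ is the identity. During the window, $\hat\theta$ moves by at most $\|K\|T$. Taylor expansion of $Q$ about $\hat\theta(t)$ therefore gives

$$\|\hat G(t)-\nabla Q(\hat\theta(t))\|\le c_1\Big(\frac{\|\nabla Q(\hat\theta(t))\|}{a\omega}+a\Big).\tag{16}$$

Let $\bar\theta$ solve (2) with $\bar\theta(t_0)=\hat\theta(t_0)$, and let $r>0$. We use (16), the inequality $\|\phi(u)-\phi(w)\|\le2\|u-w\|/\|w\|$, and Gronwall's lemma. As long as $\|\hat\theta\|$ and $\|\bar\theta\|$ both stay at least $r/4$,

$$\|\hat\theta(t)-\bar\theta(t)\|\le\Big(\frac r{a\omega}+a\Big)e^{c_2(t-t_0)/r}.\tag{17}$$

Suppose that $K$ is admissible, and put $\Gamma=8e^{c_2T_r}$. Let $a\omega\ge\Gamma$ and $r=\|\hat\theta(t_0)\|\ge\Gamma a$. Within time $T_rr$, one of the two norms reaches $r/4$. At the first such instant, (17) gives $\|\hat\theta\|\le r/2$.

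Repeating this step, $\hat\theta$ enters the ball of radius $\Gamma a$ by time $2T_r\|\hat\theta(0)\|$. Any later excursion from the ball lasts at most $T_r\Gamma a$. From then on, $\|\hat\theta\|\le(1+\|K\|T_r)\Gamma a$. Since $\|S\|\le a\sqrt n$, (15) follows.

Conversely, assume (15). Suppose that a solution $\bar\theta$ of (2) has not reached 0 by time $t_1=C\|\bar\theta(0)\|$. Let $r>0$ be its least norm on $[0,t_1]$.

Start (1) at the same point, and let $a\to0$ and $a\omega\to\infty$. By (16) and (17), $\hat G$ stays away from zero, the solution exists on $[0,t_1]$, and it converges there to $\bar\theta$. This contradicts (15) at $t_1$. Hence $T_r(K)\le C$. ∎

### E. Certificates and Reaching Time

On a box, every admissible gain can eventually be certified. There is, however, no computable bound on its reaching time.

**Theorem 3.** *Fix a rational $\kappa>1$. There is an algorithm that halts on a rational gain if and only if the gain is admissible for $\mathcal H_\kappa$. If $n\ge816$ and $n_0=243$, no computable function $\overline T:\mathbb Q^{n\times n}\to\mathbb N$ satisfies $T_r(K)\le\overline T(K)$ for all admissible rational $K$.*

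*Proof.* For an integer $\tau$, the number $b(\tau)$ can be computed to any accuracy, as follows. The solutions involved remain in the ball of radius $e^{\kappa\|K\|\tau}$. On this ball, restrict the $g_i$ with $i>n_0$ to piecewise linear functions on a fine grid, with slopes in a fine finite subset of $[\kappa^{-1},\kappa]$.

Every gradient in the class is uniformly close to one of these finitely many maps. Each of these maps is also a uniform limit of gradients in the class. Take a finite net of initial conditions and integrate numerically. Gronwall's lemma bounds all errors explicitly.

By Lemma 1, a search over $\tau$ and over the accuracy for a proof that $b(\tau)<1$ halts exactly on admissible gains.

Suppose that $\overline T$ existed. Using (4), we could compute a $\tau$ such that $b(\tau)\le\frac12$ if $K$ is admissible. If $K$ is not admissible, then $b(\tau)\ge1$. Computing $b(\tau)$ to within $\frac15$ would decide admissibility, contrary to Corollary 1(a). ∎

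## IV. Examples

**A gain that passes every quadratic test and fails.** Take only the signals $e_1,\dots,e_6$, with $m_0=6$, the five dependencies $e_j\prec e_1$, and $h_2\prec q$. Formula (9) gives a gain with $n=36$ and $n_0=18$.

No model has $h_2$ affine in $q$, so $HK$ is Hurwitz on every $\mathcal H_\kappa$. On the other hand, the identity

$$2(2\cos2\tau+\cos3\tau)^2-5=4\cos\tau+4\cos4\tau+4\cos5\tau+\cos6\tau$$

provides a regular model. For any $\kappa_0>1$ and small enough $\delta$, the average system therefore cycles on a map in $\mathcal Q(\mathcal H_{\kappa_0})$. The nonlinearity mixes the second and third harmonics and regenerates the first, which no linear feedback can do.

**The effect of one letter.** Consider the pairs $(1,12)$ and $(21,1)$, repeated to make seven pairs. Using them in this order gives the word $121$ on both sides. The gain of Theorem 1 thus has infinite margin.

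Now replace the second pair by $(22,1)$. The two words in each pair end in different letters, so there is no solution. The new gain has margin at most $\kappa_0$. Both gains work for every quadratic map in every box.

## V. Conclusion

With sufficiently many inputs, the conservatism of polytopic gain conditions on non-quadratic maps cannot be removed by any terminating test. For the boxes considered here, every sound terminating test rejects some gains that tolerate arbitrarily large uncertainty. The same construction shows that multivariable absolute stability with time-invariant nonlinearities is undecidable.

The result concerns the certification of a given gain. Finding some admissible gain for a positive definite polytope is easy, since $K+K^\top<0$ suffices. The gains of Theorem 1 lie on the boundary of that condition, and the theorem treats their entries as exact data.

We have not tried to minimize the dimension. The argument does not settle the case of a single scalar nonlinearity, or the class of all Hessians with eigenvalues in a given interval.
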